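\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\II}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\begin{center}
\Large\bfseries Insensitivity and explosion in stochastic networks
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
For multi-class networks with symmetric service and partial balance, we replace the finite arrival rate hypothesis in the insensitivity theorem of Zachary (2007) by the weakest possible one, namely non-explosion under exponential workloads. The result covers all workload distributions with finite means, provided that no routing cycle contains two classes with singular distributions. The proviso cannot be dropped: we construct a reversible, positive recurrent network which explodes when the workloads in two classes are made constant.
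\end{quotation}

\section{Introduction}

A stochastic network is \emph{insensitive} if its stationary occupancy distribution is unaffected when the workload distributions are changed and their means are kept fixed. The phenomenon, and its connection with partial balance, have a long history (Sevastyanov, 1957, Schassberger, 1978, Kelly, 1979, Barbour, 1982, Whittle, 1985). Bonald and Prouti\`ere (2002) treated processor-sharing networks with general state-dependent rates and routing by phase-type methods. For these networks Zachary (2007, Theorem~2) showed that a probability distribution $\pi$ satisfying partial balance is stationary for all workload distributions with the given means, provided that
\begin{equation}\label{eq:old}
\sum_{k\ge0}J_k<\infty .
\end{equation}
Here $J_k$ is the contribution, under $\pi$, of the states with $k$ individuals to the mean external arrival rate. We know of no weaker hypothesis in the literature for this class of networks.

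Some such hypothesis is needed, because the balance equations may have a summable solution even though the process explodes. The least that can be asked is that there should be no explosion when the workloads are exponential. In the present paper we show that this is enough, unless some routing cycle contains two classes whose workload distributions are singular with respect to Lebesgue measure. We thus obtain a necessary and sufficient replacement for \eqref{eq:old} which covers, in particular, arbitrary networks whose workloads have densities, and arbitrary workloads in networks with no internal transitions. With no restriction on either the routing or the workloads, we show that \eqref{eq:old} may be weakened to the divergence of every tail of $\sum_k1/J_k$. This is the best possible condition on a positive sequence $(J_k)$. These results hold for all symmetric service disciplines and need no moments beyond the first.

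The exception for singular distributions is real. We give a three-class network satisfying detailed balance which is a positive recurrent birth and death chain under exponential workloads, but for which $\pi$ ceases to be stationary when two classes have constant workloads. So partial balance and ergodicity of the exponential network do not together imply insensitivity.

Our main tool is a bound on the fluctuations of any function of the occupancy in terms of the Dirichlet form of the \emph{exponential} network. It comes from a decomposition into forward and backward martingales. For symmetric Markov processes this device is due to Lyons and Zheng (1988), and was applied to non-explosion by Takeda (1989). Non-reversible Markov chains may be studied by decomposing their flux into cycles (Mathieu, 2006, Gaudilli\`ere and Landim, 2014). In this way Popov (2026) has classified critically loaded exponential Jackson networks, and we use the same routing cycles. These arguments rely on the Markov property, which our occupancy process lacks. The new step is to find the required martingales in the randomness of the workloads.

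Section~\ref{sec:model} describes the networks and their time reversal. In Section~\ref{sec:simple} we treat networks with no internal transitions, where the principle is easily seen, and in Section~\ref{sec:general} we prove the main result. Section~\ref{sec:constant} contains the counterexample.

\section{Partially balanced networks}\label{sec:model}

Let $\II=\{1,\dots,N\}$ be the set of classes and let $\II'=\{0\}\cup\II$, where $0$ stands for the outside. The \emph{occupancy} is a vector $n\in\Zp^N$. We write $|n|=\sum_in_i$, denote the unit vectors by $e_i$, and put $e_0=0$. We are given finite rates $\phi_{ij}(n)\ge0$, $i,j\in\II'$, with $\phi_{00}=0$. Put $\phi_i(n)=\sum_{j\in\II'}\phi_{ij}(n)$, and assume, for $i\in\II$, that $\phi_i(n)>0$ precisely when $n_i>0$.

While the occupancy is $n$, external arrivals occur at rate $\phi_0(n)$ and class $i\in\II$ performs work at total rate $\phi_i(n)$. Each \emph{visit} of an individual to class $i$ brings an independent workload with distribution $\mu^i$, normalised to have mean $1$. We write $\mu=(\mu^i,\,i\in\II)$. Workloads are taken to be positive until Remark~\ref{rem:zero}, which deals with atoms at zero. An individual who arrives from outside ($i=0$), or completes a workload in class $i$, moves to $j\in\II'$ with probability $\phi_{ij}(n)/\phi_i(n)$. The \emph{base} of this transition is the vector $m$ which counts all the other individuals, so that the occupancy passes from $m+e_i$ to $m+e_j$.

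Service is symmetric in the sense of Kelly (1979). The individuals of class $i$ occupy positions $p=1,\dots,n_i$, and position $p$ receives a share $\gamma_i(p,n)$ of the work, where $\sum_p\gamma_i(p,n)=1$. An individual whose entry to class $i$ brings the occupancy to $n$ takes position $p$ with probability $\gamma_i(p,n)$. The other individuals always keep their relative order. Processor sharing is the case $\gamma_i(p,n)=1/n_i$.

Given a probability distribution $\pi$ on $\Zp^N$, define the \emph{fluxes}
\[
c_{ij}(m)=\pi(m+e_i)\phi_{ij}(m+e_i),\qquad
d_i(m)=\sum_{j\in\II'}c_{ij}(m),\qquad
J_k=\sum_{|m|=k}d_0(m).
\]
The partial balance equations are
\begin{equation}\label{eq:pb}
\sum_{j\in\II'}c_{ji}(m)=d_i(m),\qquad m\in\Zp^N,\quad i\in\II'.
\end{equation}
We assume them for the rest of this section. They imply that the occupancy cannot leave the support of $\pi$.

It is convenient to let each visit to class $i$ carry a \emph{type} $\tau$, drawn on entry from a distribution $\nu^i$. The type determines the workload $W(\tau)$, which has distribution $\mu^i$, and may contain further information. The \emph{age} of a visit is the amount of service it has received. The state $X(t)$ lists the type and age in each position, and $n(t)$ denotes the occupancy. Let $\Pi$ be the distribution under which the occupancy has law $\pi$ and, given the occupancy, the pairs (type, age) are independent, with law
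\[
\nu^i(d\tau)\,\mathbf 1\{0<y<W(\tau)\}\,dy
\]
in class $i$. The residual workloads are then independent, with densities $x\mapsto\mu^i((x,\infty))$. For processor sharing this is the distribution $\bar\mu_\pi$ of Zachary (2007).

Let $\zeta$ be the explosion time, at which transitions first accumulate. We say that $\Pi$ is \emph{stationary} if, starting from $\Pi$, we have $\zeta=\infty$ almost surely and $X(t)$ has law $\Pi$ for all $t$. As long as $|n(s)|\le K$ the rates are bounded, so only a bounded number of visits with workload greater than $1/2$ can begin in $[0,t]$. Hence the number of transitions made in $[0,t]$ before $|n(s)|$ exceeds $K$ has finite mean. In particular, the occupancy is unbounded on $[0,\zeta)$ when $\zeta<\infty$.

The \emph{reversed network} has the same types and disciplines, and its rates on the support of $\pi$ are given by $\pi(m+e_j)\phi^*_{ji}(m+e_j)=c_{ij}(m)$. By \eqref{eq:pb} it too is partially balanced, and $\phi_j^*=\phi_j$. The \emph{reversal} of a path on $[0,t]$ is obtained by running time backwards and replacing each age $y$ by $W(\tau)-y$. Reversal of symmetric queues is classical (Kelly, 1979). We need a version which allows both explosion and arbitrary workloads.

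\begin{lemma}\label{lem:rev}
Start both networks from $\Pi$. Almost surely no two transitions before $\zeta$ are simultaneous. Reversal carries the law of the path on $[0,t]$, restricted to $\{\zeta>t\}$, to the corresponding restricted law for the reversed network. If $\zeta=\infty$ almost surely, then $\Pi$ is stationary.
\end{lemma}

\begin{proof}
Call a path on $[0,t]$ \emph{regular} if it has finitely many transitions, at distinct times $0<t_1<\dots<t_L<t$. Its \emph{history} consists of the initial occupancy $n^0$ and, for each transition $l$, the classes $i_l,j_l$ and the positions vacated and taken. This determines the occupancy $n^l$ after transition $l$, and the transitions at which each visit begins and ends. Let $\gamma_l$ and $\gamma_l'$ be the shares of the moving individual just before and just after transition $l$. Its corresponding speeds are $\sigma_l=\gamma_l\phi_{i_l}(n^{l-1})$ and $\sigma'_l=\gamma'_l\phi_{j_l}(n^l)$, except that any share or speed referring to class $0$ is defined to be $1$. There are countably many histories, and we may ignore those in which one of these shares, or the flux of a transition, is zero.

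Fix a history and the types $\tau_v$ of all its visits $v$. The service $s_v$ received by $v$ during $[0,t]$ is an affine function of $(t_1,\dots,t_L)$. Put $f_l=s_v$ if transition $l$ ends the visit $v$, and $f_l=t_l$ if it is an external arrival. Put $b_l=s_v$ if transition $l$ begins the visit $v$, and $b_l=t-t_l$ if it is a departure. Then $f_l$ depends only on $t_1,\dots,t_l$, with $\partial f_l/\partial t_l=\sigma_l$, while $b_l$ depends only on $t_l,\dots,t_L$, with $\partial b_l/\partial t_l=-\sigma_l'$. Thus $f$ and $b$ are affine coordinate systems on $\mathbb R^L$.

The two systems have in common the coordinates $s_v$ of the visits which both begin and end in $(0,t)$. The transition times must lie in the affine subspace on which each of these equals $W(\tau_v)$. Let $df$ and $db$ denote Lebesgue measure on this subspace in the remaining coordinates of $f$ and $b$ respectively. Comparison of Jacobians gives
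\[
\frac{df}{\prod_l\sigma_l}=\frac{db}{\prod_l\sigma'_l}=:d\Lambda .
\]
The remaining coordinates of $f$ are the external arrival times and the initial residual workloads of those visits present at time $0$ which end before $t$. To specify the path we need also the initial ages $y_v$ of the visits which last throughout $[0,t]$. The law of the regular paths with the given history is therefore
\begin{equation}\label{eq:path}
\pi(n^0)\prod_{l=1}^L\bigl(\phi_{i_lj_l}(n^{l-1})\gamma_l\gamma_l'\bigr)
\exp\Bigl(-\int_0^t\phi_0(n(s))\,ds\Bigr)\,
d\Lambda\prod dy_v\prod\nu^{i(v)}(d\tau_v),
\end{equation}
where $i(v)$ is the class of $v$. (At a completion, the routing probability has been multiplied by the factor $\sigma_l$ from $df$.) The measure is restricted by $0<t_1<\dots<t_L<t$, by $s_v<W(\tau_v)$ for visits present at just one end of the interval, and by $0<y_v<W(\tau_v)-s_v$ for visits present at both.

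Reversal interchanges $f$ with $b$, $\sigma$ with $\sigma'$, and $\gamma$ with $\gamma'$. It replaces $y_v$ by $W(\tau_v)-s_v-y_v$ and preserves the restrictions. Since $\phi_i^*=\phi_i$ and
$\pi(n^{l-1})\phi_{i_lj_l}(n^{l-1})=\pi(n^l)\phi^*_{j_li_l}(n^l)$,
it carries \eqref{eq:path} to the same expression for the reversed network.

As $\Pi$ is invariant under $y\mapsto W(\tau)-y$, it follows that the law of $X(t)$, restricted to regular paths, is dominated by $\Pi$. Under $\Pi$ the ages have a joint density given the types. So almost surely the next transition is not tied with another, and does not occur at a prescribed time. Applying this at all rational times shows that there is no first tie, and that the path on $[0,t]$ is almost surely regular on $\{\zeta>t\}$. If $\zeta=\infty$ almost surely, the law of $X(t)$ is a probability measure dominated by $\Pi$, and so equals $\Pi$.
\end{proof}

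Let $B$ be a measurable set of class $i$ types, and let $Y$ be a measurable function on $B$ with either $Y\equiv0$ or $0<Y\le W$. A visit with type in $B$ makes a \emph{passage} when its age first equals $Y$. The base of the passage again counts the other individuals.

\begin{lemma}\label{lem:rates}
If $\pi$ has finite support, then $\Pi$ is stationary, and in the stationary network the following hold.
\begin{enumerate}
\item[(i)] Transitions from $i$ to $j$ with base $m$ occur at mean rate $c_{ij}(m)$. Under their Palm distribution, the residual workloads of the other individuals are independent and distributed as under $\Pi$.
\item[(ii)] Passages with base $m$ occur at mean rate $\nu^i(B)d_i(m)$. Almost surely none coincides with a passage or transition of another individual.
\end{enumerate}
\end{lemma}

\begin{proof}
There is no explosion, so Lemma~\ref{lem:rev} gives stationarity. Regard transitions and passages as events, identifying a passage at the beginning or end of a visit with the transition concerned. The density argument just used shows that events involving different individuals do not coincide. So the events form a simple stationary point process of finite intensity. By Korolyuk's theorem (Daley and Vere-Jones, 2003, Section~3.3), the mean number of events in $(0,\delta]$ other than the first is $o(\delta)$ as $\delta\to0$.

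Let $Y>0$ and $n=m+e_i$. By dominated convergence, the probability that the first event occurs by time $\delta$, and is a passage with base $m$ in position $p$, equals
\[
\pi(n)\nu^i(B)\gamma_i(p,n)\phi_i(n)\,\delta+o(\delta).
\]
When the leading term is positive, the conditional law of the other residual workloads converges weakly to their law under $\Pi$. Summation over $p$ gives (ii) for $Y>0$. Taking all types and $Y=W$, and multiplying by the routing probability, gives (i) for $i\ne0$. External arrivals are treated in the same way. Finally, entries to class $i$ with base $m$ have rate $d_i(m)$ by \eqref{eq:pb}, and this gives (ii) for $Y\equiv0$.
\end{proof}

\section{Networks with no internal transitions}\label{sec:simple}

By the \emph{exponential network} we mean the Markov chain $(n(t))$ obtained when all workloads are exponential. For a real function $u$ on $\Zp^N$ define the energy
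\[
\En(u)=\sum_{m}\sum_{i,j\in\II'}c_{ij}(m)\bigl(u(m+e_j)-u(m+e_i)\bigr)^2 ,
\]
which does not depend on $\mu$. We shall be concerned with the condition
\begin{equation}\label{eq:R}
\inf\{\En(u):\ u\text{ has finite support},\ u(n)=1\}=0
\quad\text{whenever }\pi(n)>0,
\end{equation}
and, for the network started from $\Pi$, with the inequality
\begin{equation}\label{eq:max}
\E\sup_{s\le t,\ s<\zeta}\bigl(u(n(s))-u(n(0))\bigr)^2\le Ct\,\En(u),\qquad t>0.
\end{equation}

\begin{theorem}\label{thm:simple}
Suppose that $\pi$ satisfies \eqref{eq:pb} and that $\phi_{ij}=0$ for all $i,j\in\II$. Then \eqref{eq:max} holds with $C=18$ for every $\mu$ and every $u$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] the exponential network started from $\pi$ does not explode;
\item[(b)] the condition \eqref{eq:R} holds;
\item[(c)] $\Pi$ is stationary for every $\mu$.
\end{enumerate}
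\end{theorem}

\begin{rem}\label{rem:single}
For a single class with all $J_k>0$, (a) is the recurrence criterion $\sum_k1/J_k=\infty$ for a birth and death chain. It allows $J_k$ to grow like $k\log k$, whereas \eqref{eq:old} forces $J_k\to0$. Any positive sequence $(J_k)$ can occur: choose a positive $\pi$ and put $\phi_{01}(k)=J_k/\pi(k)$ and $\phi_{10}(k+1)=J_k/\pi(k+1)$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
It is enough to prove \eqref{eq:max} when $\pi$ has finite support. To see this, refuse external arrivals when $|n|\ge K$, and condition $\pi$ on $\{|n|\le K\}$. The fluxes at bases with $|m|<K$ are divided by $\pi(|n|\le K)$ and all others vanish, so \eqref{eq:pb} persists. From a common initial state, the two networks agree up to the first time that $|n(s)|\ge K$. We may therefore multiply the inequality for the truncated network by $\pi(|n|\le K)$ and let $K\to\infty$.

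Suppose then that $\pi$ has finite support. Fix $t$, and for a process $A$ with $A(0)=0$ write $\|A\|=(\E\sup_{s\le t}A(s)^2)^{1/2}$. Call $A$ a \emph{backward martingale} if $s\mapsto A(t)-A((t-s)-)$ is a martingale. By Doob's inequality, both martingales and backward martingales satisfy
\begin{equation}\label{eq:doob}
\|A\|\le3\bigl(\E A(t)^2\bigr)^{1/2},
\end{equation}
whatever the filtration used.

Put $h_i(m)=u(m+e_i)-u(m)$. Let $A^+(s)$ be the sum of $h_i(m)$ over the arrivals in $(0,s]$, where $i$ is the class entered and $m$ is the base. Let $A^-(s)$ be the corresponding sum over departures, and let
\[
H(s)=\int_0^s\sum_{i\in\II}\phi_{0i}(n(r))h_i(n(r))\,dr .
\]
Then $A^+-H$ is a martingale. Departures are the arrivals of the reversed network, and here \eqref{eq:pb} gives $\phi^*_{0i}=\phi_{0i}$. So, by Lemma~\ref{lem:rev}, $A^--H$ is a backward martingale. By Lemma~\ref{lem:rates}, each has second moment $t\En(u)/2$ at time $t$. Their difference is $u(n(s))-u(n(0))$, and \eqref{eq:doob} gives \eqref{eq:max} with $C=18$.

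Now assume (b), and let $u$ have finite support with $u(n)=1$. An exploding path leaves the support of $u$, so \eqref{eq:max} gives $\P(n(0)=n,\ \zeta\le t)\le Ct\En(u)$. Thus $\zeta=\infty$ almost surely, and (c) follows from Lemma~\ref{lem:rev}. Clearly (c) implies (a).

Finally assume (a). Then $\pi$ is stationary for the exponential network by Lemma~\ref{lem:rev}, so any state $n^\circ$ in its support is recurrent. Let $\mathcal L$ be the generator of this chain. For $K>|n^\circ|$, let $u(n)$ be the probability that the chain started from $n$ hits $n^\circ$ before $\{|n|\ge K\}$. Then $u$ has finite support, $u(n^\circ)=1$, and $u\,\mathcal Lu$ vanishes except at $n^\circ$. By \eqref{eq:pb}, $\sum_{i,j}c_{ij}(m)(u(m+e_j)^2-u(m+e_i)^2)=0$ for each $m$. Hence
\[
\En(u)=-2\sum_n\pi(n)u(n)\mathcal Lu(n)=-2\pi(n^\circ)\mathcal Lu(n^\circ).
\]
By recurrence, $u$ tends to $1$ as $K\to\infty$ at each state to which $n^\circ$ can jump. So $\En(u)\to0$, which proves (b).
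\end{proof}

\section{General multi-class networks}\label{sec:general}

An internal transition is a completion in both directions of time, so the argument above does not apply to it. The structure of the routing now matters.

A \emph{routing cycle} at the base $m$ is a cyclic sequence $i_1,\dots,i_r$ of distinct elements of $\II'$, with $r\ge1$, such that $c_{i_1i_2}(m),\dots,c_{i_ri_1}(m)$ are all positive. Call a class $i\in\II$ \emph{singular} if $\mu^i$ has no absolutely continuous component. The outside, $0$, is never counted as singular. Call $\mu$ \emph{admissible} if no routing cycle, at any base, contains two singular classes. Thus $\mu$ is admissible whenever at most one class is singular, and every $\mu$ is admissible when there are no internal transitions.

\begin{theorem}\label{thm:main}
Suppose that the distribution $\pi$ satisfies the partial balance equations \eqref{eq:pb}. Then the following are equivalent:
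\begin{enumerate}
\item[(a)] the exponential network started from $\pi$ does not explode;
\item[(b)] the condition \eqref{eq:R} holds;
\item[(c)] $\Pi$ is stationary for every admissible $\mu$.
\end{enumerate}
If, with the convention $1/0=\infty$,
\begin{equation}\label{eq:NW}
\sum_{k\ge K}\frac1{J_k}=\infty\qquad\text{for every }K,
\end{equation}
then $\Pi$ is stationary for every $\mu$, admissible or not.
\end{theorem}

\begin{rem}
The condition \eqref{eq:NW} has the form of the recurrence criterion of Nash-Williams (1959). By Remark~\ref{rem:single}, any positive sequence violating it arises from a network for which the conclusion fails. Note also that (a) is necessary for stationarity under all admissible $\mu$. We do not claim that it is necessary for one given non-exponential $\mu$.
\end{rem}

The theorem rests on the following extension of the inequality in Theorem~\ref{thm:simple}.

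\begin{lemma}\label{lem:max}
Assume \eqref{eq:pb}. Suppose that $u(m+e_i)=u(m+e_j)$ whenever $i$ and $j$ are singular classes on a common routing cycle at $m$. Then \eqref{eq:max} holds, with a constant $C$ depending only on $N$ and $\mu$.
\end{lemma}

\begin{proof}
Truncation creates no new routing cycles, so we may again assume that $\pi$ has finite support. We first remove the randomness of the routing, and then use that of the workloads.

Fix $m$, suppress it from the notation, and write $u_i=u(m+e_i)$. By \eqref{eq:pb}, the matrix $(c_{ij})$ is a circulation on the finite set $\II'$. Removing cycles one at a time, we obtain weights $w_\omega\ge0$ on the routing cycles $\omega$ such that
\[
c_{ij}=\sum_{\omega\ni(i,j)}w_\omega,\qquad d_i=\sum_{\omega\ni i}w_\omega .
\]
In each cycle choose an element $o$, taking a singular class if there is one, and put $u_\omega=u_o$. Define
\[
g_{ij}=\frac1{c_{ij}}\sum_{\omega\ni(i,j)}w_\omega u_\omega,\qquad
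h_i=\frac1{d_i}\sum_{\omega\ni i}w_\omega(u_i-u_\omega),
\]
with $0/0=0$. By the hypothesis on $u$, we have $h_i=0$ for every singular class $i$. Now put
\[
a_{ij}=g_{ij}-u_i+h_i,\qquad b_{ij}=u_j-g_{ij}-h_j .
\]
Then
\begin{equation}\label{eq:split}
u_j-u_i=a_{ij}+b_{ij}+h_j-h_i,\qquad
\sum_jc_{ij}a_{ij}=0,\qquad\sum_ic_{ij}b_{ij}=0 .
\end{equation}
A cycle has at most $N+1$ elements, so the Cauchy--Schwarz inequality gives
\[
Q:=\sum_m\sum_\omega w_\omega\sum_{i\in\omega}(u_i-u_\omega)^2\le(N+1)^2\En(u).
\]
By Jensen's inequality, and because $a_{ij}$ and $b_{ij}$ are centred versions of $g_{ij}-u_i$ and $u_j-g_{ij}$, each of the sums
\[
\sum_{m,i,j}c_{ij}a_{ij}^2,\qquad\sum_{m,i,j}c_{ij}b_{ij}^2,\qquad\sum_{m,i}d_ih_i^2
\]
is at most $Q$.

Let $S_a(s)$ and $S_b(s)$ be the sums of $a_{ij}(m)$ and $b_{ij}(m)$ over the transitions in $(0,s]$. Let $D_i(s)$ be the sum of $h_i(m)$ over the transitions into $i$ in $(0,s]$, less its sum over those out of $i$. By \eqref{eq:split},
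\begin{equation}\label{eq:decomp}
u(n(s))-u(n(0))=S_a(s)+S_b(s)+\sum_{i\in\II'}D_i(s).
\end{equation}
Given that a transition out of $i$ occurs with base $m$, its destination is $j$ with probability $c_{ij}(m)/d_i(m)$, independently of the past. So $S_a$ is a martingale by \eqref{eq:split}. The same argument in the reversed network shows that $S_b$ is a backward martingale. Lemma~\ref{lem:rates} and \eqref{eq:doob} give $\|S_a\|+\|S_b\|\le6\sqrt{tQ}$.

Since $\phi_0^*=\phi_0$, subtracting $\int_0^s\phi_0(n(r))h_0(n(r))\,dr$ from each of the two sums in $D_0$ expresses it as the difference of a backward martingale and a martingale. Hence $\|D_0\|\le6\sqrt{tQ}$. For a singular class, $D_i=0$.

It remains to bound $D_i$ for a non-singular class $i\in\II$. We claim that there are an integer $k\ge1$ and random variables $U\ge V>0$ such that
\begin{equation}\label{eq:UV}
\text{the laws of $V$, $U$ and $U+V/k$ are bounded by a multiple of $\mu^i$.}
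\end{equation}
Indeed, there are bounded sets $E_1,E_2\subset(0,\infty)$ of positive Lebesgue measure, with $E_1$ to the left of $E_2$, on which $\mu^i$ dominates a positive multiple of Lebesgue measure. Translation is continuous in $L^1$. So we may choose $k$ such that $E_2\cap(E_2-x/k)$ has at least half the Lebesgue measure of $E_2$ for every $x\in E_1$. Take $V$ uniform on $E_1$ and, given $V$, take $U$ uniform on $E_2\cap(E_2-V/k)$. The three variables have bounded densities carried by $E_1\cup E_2$, and this proves the claim.

Define non-negative pairs $(Y_r,Z_r)$, $0\le r\le2k$, by $(Y_0,Z_0)=(0,V)$ and, for $1\le l\le k$,
\[
Y_{2l-1}=Y_{2l}=U-V+\frac{lV}k,\qquad
Z_{2l-1}=V-\frac{(l-1)V}k,\qquad Z_{2l}=V-\frac{lV}k .
\]
Each sum $Y_r+Z_r$ is one of the variables in \eqref{eq:UV}, and
\begin{equation}\label{eq:chain}
Y_0=0,\quad Z_0=Z_1,\quad Y_1=Y_2,\quad Z_2=Z_3,\quad\dots,\quad Y_{2k-1}=Y_{2k},\quad Z_{2k}=0 .
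\end{equation}
We think of $Y_r$ as an age and $Z_r$ as a residual workload. The pairs then lead from the beginning of a visit to its end, and each step preserves one of the two coordinates.

Choose $\varepsilon>0$ so that $\varepsilon$ times the sum of the laws of the $Y_r+Z_r$ is at most $\mu^i$. Generate the types of class $i$ as follows. For each $r$, with probability $\varepsilon$, the visit receives the \emph{mark} $r$ and a pair $(Y,Z)$ distributed as $(Y_r,Z_r)$, and its workload is $Y+Z$. With the remaining probability it is unmarked, and its workload is drawn from what is left of $\mu^i$. The law of the occupancy process is unaffected.

For $0\le r\le2k$, let $A_r(s)$ be the sum of $h_i(m)$ over the passages through age $Y$ made in $(0,s]$ by visits with mark $r$, where $m$ is the base of the passage. Let $A_{-1}(s)$ and $A_{2k+1}(s)$ be the sums of $\varepsilon h_i(m)$ over all transitions into and out of class $i$ respectively. Then
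\begin{equation}\label{eq:tel}
\varepsilon D_i=\sum_{r=0}^{2k+1}(A_{r-1}-A_r).
\end{equation}
We show that the terms with even $r$ are martingales, each in its own filtration.

For $r=0$, the passages occur on entry. Each entry contributes $h_i(m)(\varepsilon-\mathbf 1\{\text{mark}=0\})$, which has conditional mean zero.

For $r=2l$ with $1\le l\le k$, consider a visit whose mark is known to be $r-1$ or $r$. By \eqref{eq:chain}, the two possibilities remain equally likely given $Y$. The form of $\Pi$ shows that this is also true of a visit present at time $0$, given $Y$ and its age, provided that the age is less than $Y$. Since the workload is at least $Y$, neither the mark nor $Z$ influences the network before the visit reaches age $Y$. We may therefore postpone drawing them until that moment. In the resulting filtration, each jump of $A_{r-1}-A_r$ is $h_i(m)$ multiplied by a fresh fair sign, as required.

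Reversal interchanges the roles of $Y$ and $Z$, and those of entries and exits. By Lemma~\ref{lem:rev} and \eqref{eq:chain}, the same two arguments show that the terms with odd $r$ are backward martingales. By Lemma~\ref{lem:rates}, every term in \eqref{eq:tel} has second moment at most $2\varepsilon tQ$ at time $t$. Hence
\[
\|D_i\|\le6(k+1)\sqrt{2tQ/\varepsilon},
\]
where $k$ and $\varepsilon$ depend only on $\mu^i$. The lemma now follows from \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu$ is admissible, Lemma~\ref{lem:max} applies to every $u$. The proof of the equivalences in Theorem~\ref{thm:simple} used the absence of internal transitions only through \eqref{eq:max}. Since exponential workloads are admissible, it now shows that (a), (b) and (c) are equivalent.

For arbitrary $\mu$, Lemma~\ref{lem:max} applies to $u(n)=\psi(|n|)$, because $u(m+e_i)$ is then the same for all $i\in\II$. By \eqref{eq:pb},
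\[
\En(u)=2\sum_kJ_k\bigl(\psi(k+1)-\psi(k)\bigr)^2 .
\]
Fix $K$ and let $\psi=1$ on $[0,K]$. If $J_k=0$ for some $k\ge K$, let $\psi$ drop to zero between $k$ and $k+1$, so that $\En(u)=0$. Otherwise let it fall to zero by decrements proportional to $1/J_k$, $K\le k\le K'$. Then $\En(u)=2/\sum_{k=K}^{K'}J_k^{-1}$, which tends to zero as $K'\to\infty$ by \eqref{eq:NW}. As before, \eqref{eq:max} gives $\P(|n(0)|\le K,\ \zeta\le t)=0$, and Lemma~\ref{lem:rev} completes the proof.
\end{proof}

\begin{rem}
Non-singularity was used only to obtain \eqref{eq:UV}. That property also holds if $\mu^i$ has atoms at $kx$ and $(k+1)x$ for some integer $k\ge1$ and some $x>0$, as we see by taking $U=V=kx$. Such classes, for example those with geometric workloads, need not be counted as singular.
\end{rem}

\begin{rem}\label{rem:zero}
Suppose now that $\mu^i(\{0\})=1-\lambda_i$, where $0<\lambda_i\le1$, and put $\lambda_0=1$. An individual drawing a zero workload is routed onwards at once, with the base unchanged. Let $R_{jl}(m)$ be the probability that an individual entering $j$ comes to rest in $l\in\II'$. Deleting the zero visits, and rescaling the other workloads to have mean $1$, gives an equivalent \emph{reduced} network. Its fluxes are
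\begin{equation}\label{eq:red}
c'_{il}(m)=\lambda_i\sum_jc_{ij}(m)R_{jl}(m),
\end{equation}
except that $c'_{00}$ is discarded.

Under \eqref{eq:pb}, for each $m$ with non-zero flux there is a two-sided stationary Markov chain on $\II'$ which makes steps $(i,j)$ with frequencies proportional to $c_{ij}(m)$. Flag each of its visits to $j$ independently with probability $\lambda_j$. On the same scale, $c'_{il}(m)$ is the frequency of consecutive flags at $i$ and $l$. So the reduced network is partially balanced, and $J_k'\le J_k$. Given the chain, the block between flags which contains a specified step has mean length at most $2/\min_j\lambda_j$. The Cauchy--Schwarz inequality within blocks therefore gives $\En'(u)\le2\En(u)/\min_j\lambda_j$.

Thus both \eqref{eq:R} and \eqref{eq:NW} pass to the reduced network. In particular, the last assertion of Theorem~\ref{thm:main} holds for all workload distributions on $\Rp$ with mean $1$. Since \eqref{eq:old} implies \eqref{eq:NW}, it contains the direct part of Zachary's theorem.
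\end{rem}

When individuals can always be routed out of the network, we obtain a characterisation of insensitivity with no condition on the size of the rates. We say that $\pi$ is \emph{stationary for the occupancy} if the network has a non-explosive stationary version with occupancy law $\pi$. As usual, a network whose positive workloads are all exponential is identified with the Markov chain $(n(t))$.

\begin{corollary}
Suppose that, for every $m$, each class has a route to $0$ made of steps $(i,j)$ with $\phi_{ij}(m+e_i)>0$. A distribution $\pi$ is stationary for the occupancy under all non-singular workload distributions on $\Rp$ with mean $1$ if and only if it satisfies \eqref{eq:pb} and the exponential network started from $\pi$ does not explode. If there are no internal transitions, the word ``non-singular'' may be omitted.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Remark~\ref{rem:zero}, and the necessity of non-explosion is clear. To obtain \eqref{eq:pb} we use the test distributions of Bonald and Prouti\`ere (2002) and Zachary (2007), arguing so that no summability of the fluxes is needed. Let $\mu^i$ have an atom $1-\lambda_i$ at zero and otherwise be exponential with mean $1/\lambda_i$. Put $\Delta_j(m)=\sum_ic_{ij}(m)-d_j(m)$. Conditioning on whether the first workload is zero gives
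\[
d_iR_{il}=\lambda_id_i\mathbf 1\{i=l\}+(1-\lambda_i)\sum_jc_{ij}R_{jl}.
\]
With \eqref{eq:red}, this shows that the net flux into $m+e_l$ through transitions with base $m$ is $\sum_j\Delta_j(m)R_{jl}(m)$.

Suppose inductively that $\Delta$ vanishes at all bases with fewer than $|m|$ individuals. The balance equation at the state $m$ then reads $\sum_j\Delta_j(m)R_{j0}(m)=0$. Taking every $\lambda_i=1$ gives $\Delta_0(m)=0$. If some $\Delta_j(m)\ne0$, choose such a class $j$ whose shortest route to $0$ is as short as possible. Take $\lambda_i=1/2$ for the classes $i\in\II$ on that route and $\lambda_i=1$ otherwise. The equation reduces to $\Delta_j(m)R_{j0}(m)=0$ with $R_{j0}(m)>0$, a contradiction.
\end{proof}

\begin{example}
\emph{Critically loaded Jackson networks.} Theorem~\ref{thm:main} is also informative for networks with bounded rates. Consider an open Jackson network of single-server nodes with symmetric disciplines. Suppose that the loads satisfy $0<\rho_i\le1$, with equality for at most two nodes. The measure $\rho(n)=\prod_i\rho_i^{n_i}$ satisfies partial balance, though it need not be summable.

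Choose any positive probability distribution $\pi$, and multiply all rates at occupancy $n$ by $\rho(n)/\pi(n)$. This time change preserves the law of the sequence of transitions. In the new network $\pi$ satisfies \eqref{eq:pb}, and $J_k$ is a constant multiple of $\sum_{|n|=k}\rho(n)=O(k)$. So \eqref{eq:NW} holds, whereas \eqref{eq:old} fails as soon as one load equals $1$. Hence $\Pi$ is stationary, and the Poincar\'e recurrence theorem applies to the empty state. It follows that the original network, started empty, almost surely empties infinitely often, for all workload distributions with the given means. For exponential workloads this recurrence was proved by Popov (2026, Theorem~1.3), who also showed that it then fails with three critical nodes.
\end{example}

\section{Networks with constant workloads}\label{sec:constant}

We now show that admissibility cannot be omitted from Theorem~\ref{thm:main}(c). Two classes with constant workloads which exchange individuals can have a conserved quantity, and this quantity biases the direction in which the occupancy moves. The mechanism is analogous to that behind the inequality of Mazur (1969) in statistical mechanics.

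\begin{theorem}\label{thm:counter}
There are a three-class processor-sharing network and a distribution $\pi$, with $c_{ij}(m)=c_{ji}(m)$ for all $i,j,m$, which have the following properties. The exponential network is irreducible and positive recurrent on the support of $\pi$, with stationary distribution $\pi$. If the workloads in classes $1$ and $2$ are instead identically $1$, while those in class $3$ remain exponential, then $\pi$ is not stationary for the occupancy, and the network started from $\Pi$ explodes with positive probability.
\end{theorem}

\begin{proof}
For $\ell\ge0$ put $k=k_\ell=4^{\ell+1}$, $M=M_\ell=12k^{3/2}$, and
\[
r_\ell=(0,0,\ell),\qquad p_\ell=(k,0,\ell),\qquad q_\ell=(0,k,\ell).
\]
The $\ell$th \emph{segment} is the path in $\Zp^3$ made up of the three parts
\begin{gather*}
r_\ell,\ (1,0,\ell),\ (2,0,\ell),\ \dots,\ p_\ell;\\
p_\ell,\ (k-1,1,\ell),\ (k-2,2,\ell),\ \dots,\ q_\ell;\\
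q_\ell,\ (0,k-1,\ell+1),\ (0,k-2,\ell+1),\ \dots,\ r_{\ell+1}.
\end{gather*}
We call the middle part the \emph{channel}. The segments join to form an infinite self-avoiding path. Give each of the $k$ edges of the channel conductance $k$. In each of the other two parts, give the edges conductances $kM,kM^2,\dots,kM^k$, in order of increasing distance from the channel.

Every edge has the form $\{m+e_i,m+e_j\}$, and we let $c_{ij}(m)=c_{ji}(m)$ be its conductance. Take any probability distribution $\pi$ whose support is the path, and define the rates on the path from these fluxes. Add $\phi_{33}(n)=1$ whenever $n_3>0$, so that every occupied class is served. This addition has no effect on the occupancy, since class $3$ is exponential throughout. Rates off the path are immaterial.

The exponential network is a birth and death chain along the path. Each channel has resistance $1$, so the chain is recurrent. It is therefore non-explosive, and positive recurrent with stationary distribution $\pi$.

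Now let the workloads in classes $1$ and $2$ equal $1$. By the lack of memory in class $3$, the process regenerates at each $r_\ell$. Consider first the $\ell$th segment in isolation, deleting all other edges. Lemma~\ref{lem:rates} applies to this network. We compute its mean rates under the restriction of $\Pi$ without normalising, so that each edge is crossed in each direction at a rate equal to its conductance. By Poincar\'e recurrence, an excursion from either endpoint almost surely reaches an endpoint again. Traversals of the segment in the two directions alternate, and so have a common mean rate $\theta_\ell$. We shall show that
\begin{equation}\label{eq:theta}
\theta_\ell\ge\tfrac13\sqrt{k}.
\end{equation}

Writing $z_v$ for the residual workload of the visit $v$, define
\[
G=\sum_{v\text{ in class }1}\bigl(z_v-\tfrac12\bigr)-\sum_{v\text{ in class }2}\bigl(z_v-\tfrac12\bigr).
\]
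In the interior of the channel the two classes work at the same total rate, so $G$ is constant between transitions. An individual moving from class $1$ to class $2$ contributes $-\frac12$ both before and after the move. One moving the other way contributes $\frac12$ both before and after. Thus $G$ is constant during each sojourn in the interior of the channel.

Let $S$ be a sum of $k-1$ independent variables uniform on $(-\frac12,\frac12)$. By Lemma~\ref{lem:rates}(i), sojourns beginning at $p_\ell$ occur at rate $k$, with $G$ distributed as $S-\frac12$. Sojourns ending at $p_\ell$ also occur at rate $k$, but with $G$ distributed as $S+\frac12$. A sojourn with $G<0$ which begins at $p_\ell$ either ends at $p_\ell$, still with $G<0$, or crosses to $q_\ell$. At most one sojourn is unfinished at any time. So crossings from $p_\ell$ to $q_\ell$ have mean rate at least
\[
k\,\P(S<\tfrac12)-k\,\P(S<-\tfrac12)=k\,\P(|S|<\tfrac12)\ge\tfrac23\sqrt k .
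\]
For the last step, Chebyshev's inequality gives $\P(|S|<\sqrt k/2)\ge2/3$, and the density of $S$ is symmetric and unimodal.

Call an exit from the interior of the channel \emph{bad} unless the occupancy then moves monotonically to the neighbouring endpoint of the segment. The first step after an exit is in the wrong direction with probability $1/(1+M)$. Thereafter, until the endpoint is reached, a step in the wrong direction is either an external arrival or a move from class $3$ to class $2$. Its rate is $1/M$ times the rate of work in the class being emptied, and at most $k$ units of that work remain. So an exit is bad with probability at most $(k+1)/M$, whatever the residual workloads in classes $1$ and $2$. Exits occur at total rate $2k$.

A crossing from $p_\ell$ to $q_\ell$ ends with an exit at $q_\ell$, and the exit preceding it is at $p_\ell$. If neither is bad, the crossing is the only one in a traversal from $r_\ell$ to $r_{\ell+1}$. Each bad exit disqualifies at most one crossing. Hence
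\[
\theta_\ell\ge\tfrac23\sqrt k-\frac{2k(k+1)}M\ge\tfrac13\sqrt k,
\]
which is \eqref{eq:theta}.

Return to the whole network, started empty. While it is at $r_\ell$, excursions leading to $r_{\ell+1}$ begin at rate $\theta_\ell/\pi(r_\ell)$, and, for $\ell\ge1$, those leading to $r_{\ell-1}$ begin at rate $\theta_{\ell-1}/\pi(r_\ell)$. The successive distinct regeneration states therefore form a birth and death chain with conductances $\theta_\ell$. By \eqref{eq:theta},
\[
\sum_{\ell\ge0}\frac1{\theta_\ell}\le3\sum_{\ell\ge0}2^{-\ell-1}<\infty,
\]
so this chain is transient. Thus the network almost surely leaves the empty state for a last time. Since $\pi(0)>0$, Poincar\'e recurrence rules out a stationary version with occupancy law $\pi$. In particular $\Pi$ is not stationary, and Lemma~\ref{lem:rev} gives $\P(\zeta<\infty)>0$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
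\item Barbour, A.~D. (1982). Generalized semi-Markov schemes and open queueing networks. \emph{J. Appl. Probab.} \textbf{19}, 469--474.
\item Bonald, T. and Prouti\`ere, A. (2002). Insensitivity in processor-sharing networks. \emph{Performance Evaluation} \textbf{49}, 193--209.
\item Daley, D.~J. and Vere-Jones, D. (2003). \emph{An Introduction to the Theory of Point Processes}, Vol.~I, 2nd edn. Springer.
\item Gaudilli\`ere, A. and Landim, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probab. Theory Related Fields} \textbf{158}, 55--89.
\item Kelly, F.~P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.
\item Lyons, T.~J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} \textbf{157--158}, 249--271.
\item Mathieu, P. (2006). Carne--Varopoulos bounds for centered random walks. \emph{Ann. Probab.} \textbf{34}, 987--1011.
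\item Mazur, P. (1969). Non-ergodicity of phase functions in certain systems. \emph{Physica} \textbf{43}, 533--545.
\item Nash-Williams, C.~St.~J.~A. (1959). Random walk and electric currents in networks. \emph{Proc. Cambridge Philos. Soc.} \textbf{55}, 181--194.
\item Popov, S. (2026). Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.
\item Schassberger, R. (1978). Insensitivity of steady-state distributions of generalized semi-Markov processes. Part II. \emph{Ann. Probab.} \textbf{6}, 85--93.
\item Sevastyanov, B.~A. (1957). An ergodic theorem for Markov processes and its application to telephone systems with refusals. \emph{Theory Probab. Appl.} \textbf{2}, 104--112.
\item Takeda, M. (1989). On a martingale method for symmetric diffusion processes and its applications. \emph{Osaka J. Math.} \textbf{26}, 605--623.
\item Whittle, P. (1985). Partial balance and insensitivity. \emph{J. Appl. Probab.} \textbf{22}, 168--176.
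\item Zachary, S. (2007). A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.} \textbf{44}, 238--248. arXiv:math/0611526.
\end{list}

\end{document}
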